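# Causally Misaligned Curriculum Learning: Random Edits Make Confounded Tasks Polynomially Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curriculum learning trains an agent on edited versions of a target task, in the hope of escaping the curse of dimensionality. Under unobserved confounding, an edit can change which decisions are optimal. Li, Zhang and Bareinboim (2024) therefore use the causal diagram to exclude potentially misaligned source tasks. We show that this exclusion can cost an exponential factor, and that the excluded tasks make learning possible without knowing the diagram's directed edges. Consider $n$ discrete variables, each governed by a mechanism of bounded size, and a hidden confounder with $M$ values that may affect them all. Aligned curricula can require $2^{\Omega(M)}$ episodes. In contrast, $\tilde O(n)\cdot\mathrm{poly}(M/\varepsilon)$ episodes with independent random edits determine the trajectory distribution of every target policy to accuracy $\varepsilon$. No separation, positivity, minimum-weight or solubility condition is needed. The result follows from a transport inequality whose constants do not depend on $n$. The guarantees are statistical, and the degree of the polynomial necessarily grows with the size of the mechanisms.

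## 1 Introduction

A curriculum designer has a power that an ordinary reinforcement learner lacks: it can change the environment. Li, Zhang and Bareinboim (2024), henceforth LZB, show that this power is dangerous under confounding. In their Colored Sokoban game, the color of a box reveals a hidden cause of the reward. Fixing the color destroys that information, and an agent trained on the edited game learns the wrong policy. They give a graphical criterion for safe edits and restrict the curriculum to those edits.

Two questions remain. Can a curriculum provably overcome the curse of dimensionality in a confounded task? And can it do so without being given the causal diagram, which LZB name as the limitation of their method?

For concreteness, consider a corridor of gates, each with one correct action. Whether a gate opens depends on the action and on a hidden type, drawn once per episode. The gates can be arranged so that right and wrong actions stop the same fraction of the surviving types (Example 1). The agent then learns nothing until it guesses the entire action sequence. Now force one gate open. This admits types that should have been stopped, and their behavior at the next gate reveals the correct action.

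The useful edit works because it breaks the relation between the observed state and the confounder. That is also why the alignment criterion rejects it. Such an edit can be a good experiment even when it is unsafe to copy a policy from it.

We prove that this is a general phenomenon. Our contributions are as follows.

1. Aligned curricula can need exponentially many episodes, even for soluble tasks with binary observed variables and a known diagram (Theorem 1).
2. Two models that nearly agree on randomly edited tasks nearly agree under every target policy. The loss is polynomial and independent of the number of variables (Theorem 2).
3. One fixed random curriculum therefore learns every such task from a number of episodes nearly linear in $n$ and polynomial in $M/\varepsilon$ (Theorem 3). We also bound the degree of this polynomial from below (Theorem 4).

Latent MDPs are a special case. Their known general guarantees are exponential in $M$ (Kwon et al., 2024), and polynomial guarantees have needed assumptions such as separation (Chen et al., 2024). Appendix B discusses related work.

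### 1.1 Preliminaries

We use structural causal models (SCMs; Pearl, 2009). An episode generates observed variables $V_1,\dots,V_n$ in a known order. Each takes at most $B\ge2$ values. We identify a variable with its index. Some variables are *actions*, and the others are *environment variables*.

**Definition 1 (Environment).** The environment variables are partitioned into *groups*. A variable $t$ in group $D$ is generated by
$$V_t\leftarrow f_t(V_{\mathrm{pa}(t)},\,U,\,U_D),$$
where the parents $\mathrm{pa}(t)$ precede $t$. The unobserved variables $U$ and $(U_D)_D$ are independent and are redrawn in each episode. Let $\bar D$ be $D$ together with the parents of its members. We call this an *$(M,k)$-environment* if $U$ takes at most $M$ values and $|\bar D|\le k$ for every group.

The functions and exogenous distributions are arbitrary, and a variable may have any number of children. With singleton groups, this is any diagram of in-degree at most $k-1$ with a global confounder added. Larger groups allow local confounders of any cardinality. For example, Colored Sokoban has $M=1$, with the color and reward of each step forming a group.

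A *policy* $\pi$ draws each action $t$ from a kernel $\pi_t(\cdot\mid V_{<t})$. We write $P^\pi_{\mathcal M}$ for the resulting law of $(V_1,\dots,V_n)$ in environment $\mathcal M$. A *target task* adds a reward function with values in $[0,1]$ and a policy space $\Pi$, which specifies the earlier variables each action may read. A *hard edit* $\mathrm{do}(V_t=b)$ replaces $f_t$ by the constant $b$ and changes nothing else.

## 2 Challenges of Aligned Source Tasks

We first recall which edits the alignment criterion permits.

**Definition 2 (Editable variables; LZB, Def. 4).** Add an indicator $\tau$ pointing into each edited variable. The edit is permitted for an action $X$ if, in the diagram induced by the policy space, $\tau$ is d-separated from the rewards descending from $X$, given $X$ and its inputs.

To make our lower bound independent of any conservatism in this test, we also allow *faithful restarts*. Here the learner names a feasible history ending just before an action. The unobserved variables are drawn from their posterior given that history, and the episode continues. Such a task is ideally aligned, since its continuation has exactly the target's conditional law.

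The next example is a version of the latent combination lock of Kwon et al. (2021).

**Example 1 (Confounded corridor).** Let $H=M-1$, let $U$ be uniform on $\{0,\dots,H\}$, and fix a secret $x^*\in\{0,1\}^H$. The agent has perfect recall, so the task is soluble in the sense of LZB. Set $G_0=1$ and
$$
G_t=\begin{cases}G_{t-1}\,\mathbf 1[U\ne t]&\text{if }X_t=x^*_t,\\ G_{t-1}\,\mathbf 1[U\ge t]&\text{otherwise,}\end{cases}
\qquad Y=G_H\,\mathbf 1[U=0].
$$
The reward is $Y$. This is an $(M,3)$-environment with $B=2$ and $n=2M-1$.

After $t$ actions, the types with $G_t=1$ are $\{j_t\}\cup\{t+1,\dots,H\}$. Here $j_t$ is the time of the last wrong action, or $0$ if there was none. This follows by induction: a correct action removes type $t$, and a wrong one removes type $j_{t-1}$. Consequently, for every history with $G_{t-1}=1$,
$$
\Pr(G_t=0\mid\text{history},X_t)=\frac1{H-t+2},\qquad\text{and}\qquad Y=G_H\,\mathbf 1[X_{1:H}=x^*].\tag{1}
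$$
The gates thus reveal nothing about the secret. Under $\mathrm{do}(G_{t-1}=1)$, however, gate $t$ closes with probability $1/M$ after the correct action and $t/M$ after the wrong one. ∎

**Theorem 1 (Cost of alignment).** Suppose a learner knows everything in Example 1 except $x^*$. It may use the target task, source tasks permitted by Definition 2 for at least one action, and faithful restarts. If for every $x^*$ it returns a $1/(2M)$-optimal policy with probability at least $1/2$, then it needs at least $2^{M-2}-2$ episodes.

## 3 Curriculum Learning via Random Edits

One edit at a time is enough to solve the corridor. In general, it is not evident that edits help. Editing a variable sets an input of its children, but erases that variable's own evidence about $U$. Moreover, random actions follow a given target policy with exponentially small probability, so importance weighting is too costly.

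We nevertheless use the simplest possible design. Fix a rate $\lambda\in(0,1/2]$ and a set $E$ of environment variables. We require $E$ to contain every environment variable that is a parent of a variable in another group. If the edges are unknown, take $E$ to be all environment variables.

**Definition 3 (Random source task).** Draw independent labels $L_1,\dots,L_n$ as follows.

- For an action, $L_t$ is uniform on its domain.
- For $t\in E$, $L_t$ is uniform on the domain of $V_t$ with probability $\lambda$, and is the symbol $*$ otherwise.
- For every other variable, $L_t=*$.

Run one episode, setting $V_t=L_t$ whenever $L_t\neq *$. Let $Q_{\mathcal M}$ be the joint law of the labels and observed values.

**Theorem 2 (Dimension-free transport).** Let $\mathcal M,\mathcal M'$ have the same ordered variables and groups, with global confounders taking at most $M$ values. Suppose $E$ meets the requirement above in both. Suppose also that each group, together with its parents in both models, has at most $k$ variables. Then every policy $\pi$ satisfies
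$$
\|P^\pi_{\mathcal M}-P^\pi_{\mathcal M'}\|_1\;\le\;4M\,\|Q_{\mathcal M}-Q_{\mathcal M'}\|_1^{1/\Gamma},
\qquad \Gamma=(C_0kB/\lambda)^{3k},
$$
where $C_0$ is an absolute constant.

Neither the horizon nor the number of state variables appears in this bound. The hidden types need not be identifiable, and they may be arbitrarily rare or similar.

The proof has two steps. First, we replace most mechanisms, in randomly chosen blocks, by reference mechanisms common to both models. Analytic continuation shows that a polynomial part of the difference between the models survives. Second, after $k$ rounds of such replacement, the remaining process can be simulated exactly from one random source task.

### 3.1 Designing a Randomized Curriculum

Fix the order, the groups, $E$, $M$ and $k$. Let $\mathcal H$ be the class of all compatible $(M,k)$-environments, with any choice of parents.

> **Algorithm 1: RandomEditLearning**
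>
> 1. Collect one episode from each of $N$ independent random source tasks.
> 2. Select $\hat{\mathcal M}\in\mathcal H$ by minimum-distance estimation of $Q_{\mathcal M}$ (Appendix A.4).
> 3. Given a policy space and a reward function, return an optimal policy for $\hat{\mathcal M}$.

**Theorem 3 (Polynomial learning).** There is an absolute constant $C$ such that the following holds for all $\mathcal M\in\mathcal H$ and $\varepsilon,\delta\in(0,1)$. If
$$
N\;\ge\;\Big(n\log 2n+\log\frac1\delta\Big)\Big(\frac{4M}{\varepsilon}\Big)^{(CkB/\lambda)^{6k}},
$$
then, with probability at least $1-\delta$,
$$\sup_\pi\|P^\pi_{\mathcal M}-P^\pi_{\hat{\mathcal M}}\|_1\le\varepsilon .$$
On this event, Algorithm 1 returns an $\varepsilon$-optimal policy for every policy space and reward function, whether or not the task is soluble.

With singleton groups, the learner needs only the order of the variables and the bounds $M$ and $k$. It carries a model from the source tasks to the target, so the policy overwriting described by LZB does not arise.

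**Corollary 1.** Example 1 is learnable to accuracy $1/(2M)$ from $\mathrm{poly}(M)$ random source tasks. More generally, fix the numbers of states, actions and reward values. Then every latent MDP with $M$ contexts, horizon $H$ and arbitrary time-dependent kernels is learnable from $\tilde O(H)\,\mathrm{poly}(M/\varepsilon)$ random source tasks, for returns normalized to $[0,1]$.

For the second statement, treat each reward and next state as one variable, so that $k=3$.

### 3.2 Limits on the Exponent

The polynomial in Theorem 3 cannot have a degree independent of $k$ and $B$.

**Theorem 4.** Let $k,B\ge2$.

(i) For every $M\ge2$, there is a family of $(M,k)$-environments with $n=O(k\log M)$ in which finding a $1/4$-optimal policy with probability $1/2$ needs at least $\frac12B^{(k-1)\lfloor\log_2M\rfloor}-2$ episodes. This holds even with adaptively chosen hard edits.

(ii) If $h=\lfloor B^{k-1}/30\rfloor\ge1$, then any exponent for which Theorem 2 holds satisfies $\Gamma\ge(h-\ln2)/\ln(4h+4)$.

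In particular, for fixed $\lambda$ and large $B\ge k$, the best exponent in Theorem 2 is $B^{\Theta(k)}$.

## 4 Conclusion

Alignment tells us when a policy may be copied from a source task. Learning from a source task requires much less. For environments with bounded local mechanisms and a finite global confounder, keeping only aligned tasks can force exponential sample complexity. Random edits always achieve polynomial sample complexity in this class.

## References

- J. Acharya, A. Bhattacharyya, C. Daskalakis, S. Kandasamy. Learning and testing causal models with interventions. NeurIPS, 2018.
- F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.
- A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv, 2017.
- A. De, M. Saks, S. Tang. Noisy population recovery in polynomial time. FOCS, 2016.
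- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- S. Gordon, B. Mazaheri, Y. Rabani, L. Schulman. Causal inference despite limited global confounding via mixture models. CLeaR, 2023.
- M. Jiang et al. Grounding aleatoric uncertainty for unsupervised environment design. NeurIPS, 2022.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS, 2021.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.
- J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.
- G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
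- M. Li, J. Zhang, E. Bareinboim. Causally aligned curriculum learning. ICLR, 2024. arXiv:2503.16799.
- S. Lovett, J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. STOC, 2015.
- J. Pearl. *Causality*, 2nd ed. Cambridge University Press, 2009.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- A. Saha, S. Bates, D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.
- J. Tian, J. Pearl. A general identification condition for causal effects. AAAI, 2002.

## A Proofs of the Theorems

### A.1 Two analytic lemmas

Define
$$
\Omega=\Big\{a+iy:\ 0<a<\tfrac98,\quad y^2<a^2\big(\tfrac12-\tfrac a2+\tfrac{a^2}{16}\big)\Big\}.
$$
The factor in parentheses is positive on $[0,9/8]$ and exceeds $1/3$ for $a<1/3$. Hence $\Omega$ is a bounded domain containing both the point $1$ and the sector
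$$S=\{\zeta:\ 0<|\zeta|<1/3,\ |\arg\zeta|<\pi/6\}.$$

**Lemma 1.** For $\zeta=a+iy\in\Omega$ and $\alpha,\beta\ge0$,
$$
|\zeta\alpha+(1-\zeta)\beta|\cdot\beta\;\le\;\big(\tfrac a2\alpha+(1-\tfrac a2)\beta\big)^2 .
$$

*Proof.* The case $\beta=0$ is clear. Otherwise put $x=\alpha/\beta-1\ge-1$ and $s=ax\ge-a$. After dividing by $\beta^2$ and squaring, the claim reads $(1+s)^2+y^2x^2\le(1+s/2)^4$. The function $\frac12+\frac s2+\frac{s^2}{16}$ is increasing for $s\ge-4$. Therefore
$$
(1+s/2)^4-(1+s)^2=s^2\big(\tfrac12+\tfrac s2+\tfrac{s^2}{16}\big)\ge a^2x^2\big(\tfrac12-\tfrac a2+\tfrac{a^2}{16}\big)\ge y^2x^2.\qquad∎
$$

**Lemma 2.** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<\kappa\le1/8$ and $A\ge0$. Let $g$ be subharmonic on $\mathbb C$ with $e^g$ continuous. If $g\le0$ on $\Omega$ and $g\le-A$ on $[0,\kappa]$, then $g(1)\le-c_0\kappa^3A$.

*Proof.* The map $w=(3\zeta)^3$ sends $S$ conformally onto the right half of the unit disc. It sends $[0,\kappa]$ to $[0,h]$, where $h=27\kappa^3<1/8$. We regard $g$ as a function of $w$ on this half-disc.

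For $w\notin[-h,h]$, let $J(w)$ be the solution of $w=\frac h2(J+J^{-1})$ with $|J|<1$. This inverse Joukowski map is holomorphic, and
$$\operatorname{Re}w=\tfrac h2(1+|J|^{-2})\operatorname{Re}J.$$
So, when $\operatorname{Re}w>0$,
$$\operatorname{Re}J\le\min\big\{1,\ \tfrac2h|J|^2\operatorname{Re}w\big\}.$$
Also $|w|\le h/|J|$, so $|J|\le h$ when $|w|=1$.

Consider the harmonic function $b=\operatorname{Re}J-2h\operatorname{Re}w$ on the half-disc minus $[0,h]$. By these bounds, its upper limits are at most $0$ on the arc and the imaginary axis, and at most $1$ on the slit. The maximum principle gives $g\le-Ab$.

For real $w\in[1/8,1/4]$ we have $J\ge h/(2w)\ge2h$, so $b\ge h$. Thus $g\le-hA$ on the fixed interval $I=[1/6,\,4^{-1/3}/3]$ of the $\zeta$-plane.

Finally, apply the two-constants theorem (Ransford, 1995, §4.3) in $\Omega\setminus I$. Since $g\le0$ on $\Omega$ and $g\le-hA$ on $I$, it gives $g(1)\le-\omega hA$, where $\omega$ is the harmonic measure of $I$ at the point $1$. This is a positive absolute constant, because $I$ is a nondegenerate interval and $\Omega\setminus I$ is connected. ∎

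### A.2 Replacing blocks of mechanisms

Fix a finite set of *contexts* $u$ and real coefficients $c_u$, not all zero. Put
$$W=\Big(\sum_u\sqrt{|c_u|}\Big)^2.$$
A *family* consists of a finite random variable $Z$, whose law does not depend on $u$, and probability kernels $p^u_{t,z}(v_t\mid v_{<t})$. Write $P^u_z(v)=\prod_tp^u_{t,z}(v_t\mid v_{<t})$. The *discrepancy* of the family is
$$
\rho=\mathbb E_Z\sum_v\Big|\sum_uc_uP^u_Z(v)\Big|\;\le\;W.
$$

Take disjoint subsets of $\{1,\dots,n\}$, called *blocks*. They may be empty or interleaved, and need not cover all indices. Given a context $r$ and a rate $\mu$, define the *thinned family* as follows. Append to $Z$ one independent Bernoulli$(\mu)$ bit per block. Whenever a block has bit $0$, replace $p^u_{t,z}$ by $p^r_{t,z}$ for all $t$ in that block and all $u$.

**Lemma 3 (Thinning).** For every family, every choice of blocks and every $\kappa\in(0,1/8]$, there are $r$ and $\mu\in[0,\kappa]$ such that the thinned family has discrepancy $\rho'$ with
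$$\rho'/W\;\ge\;(\rho/W)^{2/(c_0\kappa^3)}.$$

*Proof.* Assume $\rho>0$. Suppressing $z$ and $v$, write $P^u=R^u\prod_jP^u_j$. Here $P^u_j$ is the product of the kernels in block $j$, and $R^u$ is the product of the remaining kernels. For a context $r$ and $\zeta\in\mathbb C$, define
$$
P^u_\zeta=R^u\prod_j\big(\zeta P^u_j+(1-\zeta)P^r_j\big),\qquad
F_\zeta=\sum_uc_uP^u_\zeta,\qquad
\Phi_r(\zeta)=\mathbb E_Z\sum_v\sqrt{|F_\zeta|\,P^r}.
$$
We establish three bounds on $\Phi_r$.

*At $\zeta=1$.* The function $F_1$ does not depend on $r$, and $\sqrt{|F_1|}\le\sum_r\sqrt{|c_r|P^r}$. Multiplying by $\sqrt{|F_1|}$, summing over $v$ and averaging over $Z$ gives $\rho\le\sum_r\sqrt{|c_r|}\,\Phi_r(1)$. We can therefore fix $r$ with
$$\Phi_r(1)\ge\rho/\sqrt W.\tag{2}$$

*On $\Omega$.* Let $a=\operatorname{Re}\zeta$. Lemma 1, applied to each block, and the arithmetic–geometric mean inequality give
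$$
\sqrt{|P^u_\zeta|\,P^r}\;\le\;\frac{R^u+R^r}{2}\prod_j\big(\tfrac a2P^u_j+(1-\tfrac a2)P^r_j\big).
$$
When expanded, the right side is a convex combination of products that contain one probability kernel for each $t$. Each such product sums to $1$ over $v$. Using $\sqrt{|F_\zeta|}\le\sum_u\sqrt{|c_u||P^u_\zeta|}$, we obtain
$$\Phi_r(\zeta)\le\sqrt W\qquad(\zeta\in\Omega).\tag{3}$$

*On $[0,\kappa]$.* For real $\mu\in[0,\kappa]$, $P^u_\mu$ is the thinned law averaged over the new bits. Let $\rho_\mu$ be the thinned discrepancy. Cauchy–Schwarz and the triangle inequality give
$$\Phi_r(\mu)^2\le\mathbb E_Z\sum_v|F_\mu|\le\rho_\mu.\tag{4}$$

Let $\rho'=\max_{\mu\in[0,\kappa]}\rho_\mu$, which is attained because $\rho_\mu$ is a polynomial in $\mu$. It is positive. Otherwise (4) would force every polynomial contributing to $\Phi_r$ to vanish identically, contradicting (2).

The function $\Phi_r$ is a finite nonnegative combination of terms $|\text{polynomial}|^{1/2}$. Each nonzero term has a subharmonic logarithm. Since $\log\sum_je^{x_j}$ is convex and nondecreasing, $g=\log(\Phi_r/\sqrt W)$ is subharmonic too.

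By (3) and (4), Lemma 2 applies with $A=\frac12\log(W/\rho')$. Together with (2), it gives
$$\log(\rho/W)\le g(1)\le\tfrac12c_0\kappa^3\log(\rho'/W).\qquad∎$$

### A.3 Proof of Theorem 2

**Step 1: local kernels.** Fix one of the two environments and condition on $U=u$. Specifying the labels and the values before $t$ imposes a separate constraint on each $U_D$: the unedited earlier members of $D$ must satisfy their structural equations. The variables $U_D$ therefore remain independent.

It follows that the conditional law of an unedited $V_t$, for $t\in D$, depends only on $u$, on which earlier members of $D$ were edited, and on the earlier values in $\bar D$. This is the c-component factorization of Tian and Pearl (2002), applied given $U$.

Let $p^u_t(\cdot\mid v_{<t})$ be this kernel when no earlier member of $D$ is edited. If the constraint on $U_D$ has probability zero, take the kernel to be uniform. For an action, put $p^u_t=\pi_t$. The same argument shows that $\prod_tp^u_t$ is the target law under $\pi$, given $U=u$.

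Take as contexts the disjoint union of the confounder values of the two models. Let $c_u$ be the probability of $u$, with a minus sign for $\mathcal M'$. Then $W\le4M$ by Cauchy–Schwarz. With $Z$ trivial, the discrepancy is
$$\rho_0=\|P^\pi_{\mathcal M}-P^\pi_{\mathcal M'}\|_1.$$
From now on, $\bar D$ includes the parents from both models.

**Step 2: thinning in $k$ rounds.** Enumerate each set $\bar D$. For a variable $s$ and $i\le k$, define
$$
\mathcal B_{s,i}=\bigcup_{D:\ s\text{ is the }i\text{th element of }\bar D}\{t\in D:\ t\ge s\}.
$$
For fixed $i$, these blocks are disjoint.

Put $\kappa=\lambda/(2kB)\le1/8$. Apply Lemma 3 successively for $i=1,\dots,k$, using the blocks $(\mathcal B_{s,i})_s$ in round $i$. This gives reference contexts $r_i$, rates $\mu_i\le\kappa$, and independent bits $\xi_{s,i}\sim\mathrm{Bernoulli}(\mu_i)$. The choices $r_i,\mu_i$ are constants that do not depend on the realized bits. The final discrepancy satisfies
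$$
\rho_k/W\ge(\rho_0/W)^\Gamma,\qquad\Gamma=\big(2/(c_0\kappa^3)\big)^k=(C_0kB/\lambda)^{3k},\tag{5}
$$
where $C_0=2(2/c_0)^{1/3}$.

Call $\xi_{s,1},\dots,\xi_{s,k}$ the *bits of $s$*. An environment variable is *live* if every block containing it has bit $1$. Actions are never live. In the final family:

- A live variable uses $p^u_t$.
- Any other environment variable uses $p^{r_i}_t$, where $i$ is the first round in which its block has bit $0$. Later rounds leave this kernel unchanged, since all contexts already share it.
- An action uses $\pi_t$.

Only live variables use the context. The choice of kernel at $t$ depends only on bits of variables $s\le t$, so bits and values can be generated together in increasing order of $t$.

The definition of the blocks also gives the following property:

> (P) If $t\in D$ is live, then all earlier members of $D$ are live, and every $s\in\bar D$ with $s\le t$ has a nonzero bit.

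**Step 3: exact simulation.** We convert a random source episode $(L,V)$ into a sample $(\xi,V')$ of the final family, without using the context.

Suppose $\xi$ and $V'$ have been generated before $t$. The *proposal* at $t$ consists of the bits of $t$ and, if $t$ is not live, its value $V'_t$. By Step 2, the required conditional law of the proposal does not depend on $u$. A proposal may request a label:

- If $t$ is live, it requests $*$.
- If $t$ is not live, has a nonzero bit, and is an action or lies in $E$, it requests $V'_t$.
- Otherwise it makes no request.

By (P), any request implies that $t$ has a nonzero bit. This has probability at most $k\kappa<\lambda/B$. Every label that can be requested has probability at least $\lambda/B$ under Definition 3.

We can therefore couple the proposal with a correctly distributed label so that every request is granted. To do so, match each request with its label, and assign the remaining label probabilities to the event of no request.

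The simulator reads the actual label $L_t$ and draws the proposal from this coupling, conditioned on $L_t$. If $t$ is live, it sets $V'_t=V_t$. Since $L_t$ is independent of the context and of everything earlier, the proposal has the required conditional law.

It remains to check the value of a live variable $t\in D$. By (P), it and all earlier members of $D$ are live. They are therefore unedited and have $V'=V$. Any other earlier $s\in\bar D$ is an action or lies in $E$, and has a nonzero bit. If $s$ is live, then $V'_s=V_s$ by construction. If it is not, its granted request gives $V_s=L_s=V'_s$.

Thus $V$ and $V'$ agree on all earlier variables in $\bar D$. The simulator's randomness is independent of the exogenous variables, so Step 1 shows that $V'_t=V_t$ has conditional law $p^u_t(\cdot\mid V'_{<t})$, as required.

**Step 4: conclusion.** The simulator is a single Markov kernel that works for every context of both models. Markov kernels contract the $\ell_1$ norm of signed measures, so
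$$\rho_k\le\|Q_{\mathcal M}-Q_{\mathcal M'}\|_1.$$
By (5),
$$\rho_0\le W^{1-1/\Gamma}\rho_k^{1/\Gamma}\le4M\,\|Q_{\mathcal M}-Q_{\mathcal M'}\|_1^{1/\Gamma}.\qquad∎$$

### A.4 Proof of Theorem 3

Any two members of $\mathcal H$ satisfy the hypotheses of Theorem 2 with $2k$ in place of $k$. Put
$$\Gamma=(2C_0kB/\lambda)^{6k},\qquad\eta=(\varepsilon/4M)^\Gamma.$$
It suffices to find $\hat{\mathcal M}\in\mathcal H$ with $\|Q_{\hat{\mathcal M}}-Q_{\mathcal M}\|_1\le\eta$.

There are at most $(n+1)^{kn}$ choices of the sets $\bar D$. Given these sets, Step 1 above shows that $Q_{\mathcal M}$ is determined by $M$ weights and at most $Mn(2B)^k$ kernel entries. If all these numbers agree to within $\beta$ for two models, replacing the weights and then the kernels one at a time bounds the $\ell_1$ distance by $(M+nB)\beta$.

Take $\beta=\eta/(6(M+nB))$. Divide the parameter space into cells of side $\beta$, and choose one member of $\mathcal H$ from each occupied cell. This gives an $\eta/6$-net $\mathcal F\subseteq\mathcal H$ with
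$$\log|\mathcal F|=O\big(kn\log2n+Mn(2B)^k\log(nMB/\eta)\big).$$

We use the minimum-distance estimator over $\mathcal F$ (Devroye and Lugosi, 2001, Theorem 6.3). Its $\ell_1$ error is at most three times the best error in $\mathcal F$, plus four times the largest empirical deviation over the sets $\{Q_1>Q_2\}$, where $Q_1,Q_2$ range over the candidate laws. By Hoeffding's inequality, with probability at least $1-\delta$ this is at most
$$\frac\eta2+4\sqrt{\frac{\ln(2|\mathcal F|^2/\delta)}{2N}}.$$

Hence $N=O(\eta^{-2}\log(2|\mathcal F|/\delta))$ suffices. Each of $4$, $M$, $k$ and $(2B)^k$ is at most $1/\eta$. The requirement is therefore at most $(n\log2n+\log(1/\delta))\,\eta^{-O(1)}$, which has the stated form.

Finally, an $\ell_1$ error of $\varepsilon$ changes the expectation of a $[0,1]$-valued reward by at most $\varepsilon/2$. An optimal policy for $\hat{\mathcal M}$ is thus $\varepsilon$-optimal for $\mathcal M$. ∎

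### A.5 Proof of Theorem 1

Definition 2 permits no edit of an environment variable. To see this, fix an action $X_i$.

- For $t<i$, the path $\tau\to G_t\leftrightarrow Y$ is open, because $X_i$ observes the collider $G_t$.
- For $t\ge i$, the path $\tau\to G_t\to\dots\to G_H\to Y$ is open.
- An edit of $Y$ gives the edge $\tau\to Y$.

Editing actions amounts to choosing a policy. So all available episodes, including faithful restarts, obey (1).

Consider a null process with the gate law in (1) and $Y\equiv0$. It does not depend on $x^*$. Couple the learner's real run with its run on the null process. The two agree until an episode has action sequence $x^*$. For uniform $x^*$, the probability that this happens within $N$ episodes is at most $N/2^H$.

The value of a policy is $1/M$ times the probability that it plays $x^*$ when all gates open. A $1/(2M)$-optimal policy must make this probability at least $1/2$. Any fixed policy does so for at most two secrets.

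The average success probability is therefore at most $(N+2)/2^H$. Success with probability $1/2$ requires $N\ge2^{H-1}-2$. ∎

### A.6 Proof of Theorem 4

Let $K=B^{k-1}$. In both constructions, each binary output $S_t$ has its own $k-1$ action parents, which together take $K$ values. Groups are singletons.

**(i)** Let $h=\lfloor\log_2M\rfloor$, and let $U=(U_1,\dots,U_h)$ be uniform on $\{0,1\}^h$. For $t\le h$, set $S_t=U_t$ if its action tuple equals a secret $x^*_t$, and let $S_t$ be a fresh fair bit otherwise. A final action earns reward $1$ if it equals $U_1\oplus\dots\oplus U_h$. With perfect recall, the optimal value is $1$.

No environment variable is a parent of another, so edits only discard information. The outputs $S_t$ are independent fair bits under every policy. The reward is a further independent fair bit unless all $h$ tuples are correct.

Couple the run with the null process in which all these bits are independent, as in A.5. A $1/4$-optimal policy must play the entire secret with probability at least $1/2$, which a fixed policy does for at most two secrets. The average success probability is thus at most $(N+2)/K^h$.

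**(ii)** Use $4h^2$ outputs. Given $U=u\in\{0,\dots,h\}$, each is an independent Bernoulli$(u/h)$ bit if its action tuple equals a designated value, and is $0$ otherwise. Model $\mathcal M$ gives weight $2^{1-h}\binom hu$ to each even $u$. Model $\mathcal M'$ gives that weight to each odd $u$.

Under the policy that always plays the designated tuple, the sum of the outputs has conditional mean $4hu$ and variance at most $h^2$. By Chebyshev's inequality, rounding recovers $u$, and hence its parity, with probability at least $3/4$. The two target laws are therefore at $\ell_1$ distance at least $1$.

In a random source task, the probability that at least $h$ tuples take the designated value is at most
$$\binom{4h^2}{h}K^{-h}\le(4eh/K)^h\le e^{-h}.$$
For all other labels, the probability of each outcome given $u$ is a polynomial in $u$ of degree less than $h$. Every such polynomial $q$ satisfies $\sum_u(-1)^u\binom huq(u)=0$. So the two models agree on those labels, and $\|Q_{\mathcal M}-Q_{\mathcal M'}\|_1\le2e^{-h}$.

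The inequality of Theorem 2, with $M=h+1$, now requires $1\le4(h+1)(2e^{-h})^{1/\Gamma}$. Taking logarithms gives the claim. ∎

## B Detailed Related Work

**Curricula and resets.** LZB formalize source tasks as edits of an SCM and study when optimal decision rules are preserved. Jiang et al. (2022) correct the shift that a curriculum induces in hidden parameters, and our faithful restarts idealize that kind of correction. Krishnamurthy et al. (2025) and Li (2026) analyze resets in fully observed MDPs, where a reset cannot disturb a hidden context.

**Latent MDPs.** Kwon et al. (2021) prove an exponential lower bound in $M$. Theorem 1 uses their idea and adds the observation that aligned source tasks do not circumvent it. Kwon et al. (2024) give a general upper bound that is exponential in $M$, and Chen et al. (2024) obtain polynomial bounds under separation.

Moment methods such as that of Kwon et al. (2022) use correlations of order up to $2M-1$. The construction in Theorem 4(ii) shows why such orders are hard to avoid: its two models agree on every interventional marginal of fewer than $h$ outputs. Theorem 2 instead uses the full law of an edited episode.

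**Learning causal models.** Acharya et al. (2018) use random covering interventions to learn all interventional distributions on a known graph with bounded in-degree and bounded c-components. Our design follows the same idea, and their rates are better when $M=1$. Their bounds are exponential in the c-component size, however, and a global confounder can join all environment variables into one component.

Gordon et al. (2023) and Saha et al. (2026) treat finite confounders under conditions that make the mixture identifiable. To our knowledge, Theorem 3 is the first bound for this class that is polynomial in both $n$ and $M$ without such conditions.

**Population recovery.** Lemma 3 is related to reverse noise inequalities for sparse functions (Lovett and Zhang, 2015; De et al., 2016). Analytic continuation in a noise parameter appears in De et al. (2017) and Polyanskiy et al. (2017). Those results concern distributions over fixed strings with independent coordinate noise. Lemma 3 handles arbitrary sequential processes and interleaved blocks, which is what the simulation in A.3 requires.

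## C Limitations

Our bounds count episodes. We give no efficient algorithm for fitting the model or for planning in it. The exponent is large, and the guarantee is polynomial only for fixed $k$, $B$ and $\lambda$. Whether adaptive curricula can attain the smaller exponent of Theorem 4(i) remains open.

The learner must know the variable order and the grouping of local confounders, and must be able to edit the variables in $E$. Finally, Theorem 1 concerns tasks certified by the LZB criterion and faithful restarts. It does not claim that every informative edit changes an optimal decision rule.
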